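\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\diamondsuit$\end{rem}}
\newcommand{\Td}{T^{\dagger}}

\begin{document}

\title{False Agreement and Exponential Time in the Quartet Tree Heuristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quartet tree heuristic of Cilibrasi and Vit\'anyi searches for a
dendrogram $T$ of high score $S(T)\in[0,1]$ by hill climbing, with a
fat-tailed number of random mutations per generation, and stops when
independent runs agree. For every $\delta>0$ and infinitely many $n$ we give
a probabilistic construction of a metric on $n$ objects with the following
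properties. The best tree has score at least $1-\delta$. Yet, with
probability at least $1-\exp(-n^{1/9})$, a run from a random tree reaches one
particular tree of score at most $1/3+\delta$ within $n^8$ generations, and
stays there until generation $e^{\Omega(n)}$. Hence even polynomially many
independent runs agree on a poor tree. Neither the score nor the order of the
exponent can be made worse: the initial tree has expected score at least
$1/3$, and we show that on every distance matrix hill climbing comes within
any fixed $\epsilon$ of the optimal score in $e^{O(n)}$ expected generations.
The lower bound also holds for the Metropolis version of the heuristic; for
that version we use that the distances of the example lie in a narrow
interval.

{\em Index Terms}---hierarchical clustering, quartet tree, randomized
hill-climbing, heavy-tailed mutation, termination condition, lower bound
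\end{abstract}

\section{Introduction}

A randomized search returns an answer without a proof that the answer is
good. The usual safeguard is repetition. If searches from unrelated starting
points end in the same place, out of an enormous number of possibilities,
then one is inclined to trust the outcome. We determine what this safeguard
is worth, in the worst case, for a widely used method of hierarchical
clustering.

\subsection{Hierarchical Clustering by Randomized Search}

Cilibrasi and Vit\'anyi \cite{CV} cluster $n$ objects by solving the Minimum
Quartet Tree Cost (MQTC) problem. Every way of splitting four objects into
two pairs has a cost, and a tree pays for the splits it embeds. The total is
rescaled to a score $S(T)$ between 0 (worst) and 1 (best). In their fast
implementation the cost of a split is the sum of the distances within its two
pairs.

Their heuristic has two features meant to protect it against local optima.
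First, the number of mutations in a generation is drawn from a distribution
with a very fat tail, so that long jumps are tried often. Second, under the
{\em agreement termination condition}, several independent runs are continued
until they hold the same tree. They report that on natural data the score
always approaches the optimum quickly, and they regard it as very unlikely,
on such data, that all runs are caught in the same local optimum. They leave
open whether the scheme approximates the optimum in expected polynomial time
\cite[Sections IV-B, IV-C]{CV}.

\subsection{Related Work}

For arbitrary quartet costs, the MQTC problem is NP-hard and has no
polynomial time approximation scheme unless P=NP \cite{CV}. Under the Unique
Games Conjecture, no polynomial time algorithm does essentially better than a
random tree at satisfying a given set of quartet topologies \cite{CM}. These
results are conditional, and their costs do not come from a metric. Other
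heuristics and an exact approach to the MQTC problem are given in
\cite{CDGKP,CKGP}. We know of no earlier superpolynomial lower bound for
typical runs of the heuristic of \cite{CV} on distance data.

For other search methods, two kinds of unconditional lower bounds are known.

(i) There are starting points from which escape is slow. Examples are the
theorem of Jerrum on the Metropolis process for cliques \cite{Je}, and that
of Mossel and Vigoda on Markov chains over phylogenies for data from a
mixture of two trees \cite{MV}. A bound of this kind leaves open that
restarts cure the problem, or at least reveal it.

(ii) The search fails with high probability from the starting point it really
uses. Chen, Mikulincer, Reichman, and Wein \cite{CMRW} prove this for
simulated annealing on independent sets, and discuss why it does not follow
from (i). Lengler \cite{Le} proves exponential bounds on bit strings for
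evolutionary algorithms, including some that use the heavy-tailed mutation of
\cite{DLMN}.

Our main bound is of the second kind. Two ideas in its proof have
predecessors. Describing an adaptive search by its few significant
improvements, and taking a union bound over the descriptions, is the method
of Blum and Hardt for leaderboards \cite{BH}. The lemma on tree metrics in
the Appendix is a weighted counterpart of results of Bordewich, Gascuel,
Huber, and Moulton on subtree transfers \cite{BGHM}.

\subsection{Present Work}

Section~\ref{sect.heur} describes the heuristic. In
Section~\ref{sect.example} we construct, for every $\delta>0$, metrics whose
optimal score is at least $1-\delta$. In Section~\ref{sect.perf} we show that
almost every run on such a metric converges in polynomial time to the same
tree, of score at most $1/3+\delta$, and remains there for $e^{\Omega(n)}$
generations (Theorem~\ref{theo.main}). So the scheme does not run in expected
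polynomial time, even on metrics, and agreement of the runs certifies nothing
beyond the score $1/3$ that a random tree attains on average
(Corollary~\ref{cor.agree}). No complexity assumption is used. For the
hill-climbing version the scale of the distances is irrelevant. For the
Metropolis version we use distances so close together that almost every step
is accepted.

In Section~\ref{sect.upper} we show that this is the worst that can happen to
the hill-climbing version. On every distance matrix it comes within any fixed
$\epsilon$ of the optimum in $e^{O(n)}$ expected generations
(Theorem~\ref{theo.upper}), although there are $e^{\Theta(n\log n)}$ trees.

The example works as follows. There are a few special objects, the hubs, and
each of the other objects is slightly attracted to one hub. A good tree puts
every hub among its followers. The hubs also attract one another. This force
is small in total, but in a tree whose followers are not yet sorted it is the
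dominant one. The fat tail soon proposes a tree in which the hubs are close
together. From then on their attractions on most objects cancel exactly, so
the search learns almost nothing about who follows whom. A much weaker third
force then leads all runs to the same tree.

\section{The Quartet Tree Heuristic}\label{sect.heur}

Let $N$ be a set of $n$ objects. A {\em tree} is an unrooted tree with leaf
set $N$ whose internal nodes have degree 3. Deleting an edge leaves two
components, called {\em branches}; each is rooted at its end of the deleted
edge. An edge is {\em inside} a branch if both its ends are in the branch. A
tree {\em embeds} the quartet topology $uv|wx$ if the paths from $u$ to $v$
and from $w$ to $x$ are disjoint. We then say that $u$ is {\em paired} with
$v$ in the quartet $\{u,v,w,x\}$.

\begin{definition}\rm
Let $d$ be a symmetric real function on pairs of distinct objects. The
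{\em cost} of $uv|wx$ is $C(uv|wx)=d(u,v)+d(w,x)$. The cost $C_T$ of a tree,
also called its {\em $d$-cost}, is the sum of the costs of the topologies it
embeds. Let $m$ and $M$ be the sums, over all quartets, of the least and of
the greatest of the three costs. If $M>m$, the {\em score} of $T$ is
$S(T)=(M-C_T)/(M-m)$.
\end{definition}

\subsection{Mutations}

A random {\em simple mutation} is of one of the following three types, each
with probability $1/3$.
\begin{enumerate}
\item {\em Leaf interchange.} Exchange a uniformly chosen pair of leaves that
are not siblings.
\item {\em Subtree interchange.} Choose uniformly two nodes, not both leaves,
at distance at least three. Cut the first and the last edge of the path
between them, and exchange the two outer branches.
\item {\em Subtree transfer.} Choose uniformly a branch that omits at least
three leaves. Cut it off and suppress the node of degree 2 left behind.
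Attach the branch to a uniformly chosen edge of the remaining tree, other
than the one it came from.
\end{enumerate}
A mutation {\em uses} two edges of the tree: the two edges it cuts or, for a
transfer, the cut edge and the target edge. The way a transfer is sampled is
not spelled out in \cite{CV}. We need only that it ignores the leaf labels
and satisfies the next lemma.

A {\em step} does nothing with probability $\iota$, and otherwise applies a
random simple mutation. Here $\iota=0$, except in one auxiliary process below
where $\iota=n^{-9}$. A {\em walk} is a sequence of steps.

\begin{lemma}\label{lem.step}
In one step from any tree, (i) a given transfer has probability at least
$1/(25n^2)$, and (ii) a given edge is used with probability $O((\log n)/n)$.
\end{lemma}
\begin{IEEEproof}
(i) There are at most $4n$ branches and $2n$ targets.

(ii) There are $\Theta(n^2)$ interchanges of either type, and $O(n)$ of them
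use the given edge $e$. A transfer cuts $e$ with probability $O(1/n)$. A
branch whose complement has $j$ leaves and has $e$ inside is transferred to
$e$ with probability $O(1/(nj))$. Two branches that share an edge are nested,
or together contain all leaves. So there is at most one such complement for
each $j<n/2$, and these contribute $O((\log n)/n)$. The $O(n)$ larger ones
contribute $O(1/n)$.
\end{IEEEproof}

\subsection{Algorithm}

A {\em run} starts from a random tree $T_0$, whose distribution does not
depend on $d$ and is invariant under permutations of $N$. Generation $t$
produces one or more {\em candidates} from the current tree $T_{t-1}$. The
new tree $T_t$ is the cheapest among $T_{t-1}$ and the candidates. Ties go to
$T_{t-1}$, and then to the earliest candidate.

In the {\em hill-climbing version} \cite[Section IV]{CV}, a number $k\geq1$
is drawn with probability $p(k)$, and the only candidate is the end of a walk
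of $k$ steps.

\begin{definition}\rm
The distribution $p$ is {\em fat-tailed} if there is a $c_0>0$ such that
\[
p(k)\geq c_0k^{-3/2}\quad\mbox{and}\quad p(k')\geq c_0\,p(k)
\qquad\mbox{for all } 1\leq k\leq k'\leq 2k .
\]
\end{definition}
This includes the distribution of order $1/(k\log^2k)$ in \cite{CV}, its
shifted form, and the power laws with exponent in $(1,3/2]$.

In the {\em Metropolis version} \cite[Section V]{CV}, a generation makes $n$
random simple mutations in succession. A mutation that raises the
unnormalized cost by $\Delta>0$ is undone with probability $1-e^{-\Delta}$.
(Any other fixed temperature would do.) All $n$ resulting trees are
candidates.

For the analysis we also use the {\em free version}. Its candidates are all
trees on a walk of $n$ steps with $\iota=n^{-9}$.

\section{The Example}\label{sect.example}

Fix an integer $q\geq4$, and let $n$ be a sufficiently large multiple of $q$.
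In this section and the next, constants in asymptotic notation depend only on
$q$ and $c_0$.

\subsection{Construction}

Split $N$ into a set $Z=\{z_1,\ldots,z_q\}$ of {\em hubs} and a set $B$ of
$b=n-q$ {\em followers}. Divide $B$ into groups of $q$ objects. The
{\em coloring} $\sigma:B\to\{1,\ldots,q\}$ is a uniformly random bijection on
each group, independently for different groups. So every color occurs exactly
$b/q$ times. Put $\lambda=q^{-3}$ and $L=\lceil\lambda n\rceil$. For $x\in B$
let
\[
g(z_i,x)=\begin{cases}L-1&\mbox{if }\sigma(x)=i,\\
L&\mbox{otherwise,}\end{cases}
\]
and let $g=0$ on pairs of hubs and on pairs of followers.

A tree is {\em closed} if one of its edges separates $Z$ from $B$. Fix any
closed tree $\Td$, not depending on $\sigma$. Let $\rho(u,v)$ be the number
of edges between $u$ and $v$ in $\Td$. For $u\neq v$ define
\begin{equation}\label{eq.d}
d(u,v)=1+n^{-20}\bigl(n^5g(u,v)+\rho(u,v)\bigr).
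\end{equation}
These distances lie in $[1,1+n^{-14}]$, so $d$ is a metric. The $g$-cost of a
tree is an integer, and its $\rho$-cost is an integer between 0 and
$2n\binom n4\leq n^5/12$. Therefore {\em trees are compared first by $g$-cost
and then by $\rho$-cost}.

\subsection{Costs}

The maximal branches of $T$ without hubs are its {\em blocks}. They partition
$B$, and they are attached to distinct nodes of the subtree spanned by the
hubs. Let $s(T)$ be the number of followers outside a largest block. Thus $T$
is closed if and only if $s(T)=0$. If $s(T)<b/2$, then the largest block is
unique, and the complementary branch is the {\em core} of $T$.

\begin{definition}\rm
Two trees are {\em equivalent} if they are equal, or are both closed, or have
the same core as a rooted leaf-labeled tree.
\end{definition}
Note that equivalence does not depend on $\sigma$.

For a triple $Y$ of followers, let $a_T(Y)\in\{0,1,2,3\}$ be the number of
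$i$ for which $z_i$ is paired with an object of color $i$ in the quartet
$Y\cup\{z_i\}$. The sum
\[
G(T)=\sum_Y\bigl(a_T(Y)-1\bigr)
\]
measures how well the tree matches the coloring. Put $\eta=\lambda/4$.

\begin{definition}\rm
The tree $T$ is {\em aligned} if $G(T)>\eta^2n^3$. Its {\em potential}
$\phi(T)$ is the $g$-cost of $T$ minus the $g$-cost of $\Td$, divided by
$\eta n^2$.
\end{definition}
The potential never increases during a run.

\begin{lemma}\label{lem.aligned}
A fixed tree is aligned with probability at most $e^{-\beta n}$ over
$\sigma$, where $\beta=\eta^4/(2q)$.
\end{lemma}
\begin{IEEEproof}
Every follower has color $i$ with probability $1/q$, so $G(T)$ has mean 0.
Recoloring one of the at most $n/q$ groups changes $G(T)$ by at most $2qn^2$.
The bounded differences inequality \cite{McD} states that a function of
independent variables, which changes by at most $c_j$ with the $j$th
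variable, exceeds its mean by $y$ with probability at most
$\exp(-2y^2/\sum_jc_j^2)$. Take $y=\eta^2n^3$.
\end{IEEEproof}

Put $K=8q^3$, $\gamma=1/(8q)$, and $H=Kn^{1-\gamma}$. In a tree that has a
core, a {\em removal} is the transfer of a single follower from the core to
an edge inside the largest block. It lowers $s$ by one.

\begin{lemma}\label{lem.cost}
The following hold for every coloring.

(i) Closed trees have $G=0$ and $\phi=0$. Equivalent trees have equal
potential.

(ii) Every tree has $\phi(T)\leq Ks(T)$. If $T$ is not aligned, then
$\phi(T)\geq2s(T)$.

(iii) If $1\leq s(T)\leq H$, then a removal lowers the potential by at least
1.
\end{lemma}
\begin{IEEEproof}
Write $s=s(T)$. We sort the quartets by their number of hubs. Those with no
hubs or four hubs have $g$-cost 0.

{\em One hub.} These contribute a constant minus $G(T)$. If two members of
$Y$ lie in one block, then all hubs are paired with the same member of $Y$,
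and so $a_T(Y)=1$. Hence only triples that meet three blocks count in $G(T)$.
There are at most $\binom s2b$ of them, and
\begin{equation}\label{eq.G}
|G(T)|\leq s^2b .
\end{equation}

{\em Two hubs.} The topology $zz'|xy$ costs 0, and the other two cost between
$2L-2$ and $2L$. Let $X(T)$ count the quartets that have one of the latter
topologies. Followers $x,y$ in the same block occur together in none of
these. Followers in different blocks occur together in at least one, because
the path between them shares an edge with a path between two hubs. If the
blocks have sizes $b_j$, the number of such pairs is
$\frac12\sum_jb_j(b-b_j)$, which lies between $sb/2$ and $sb$. Thus
\begin{equation}\label{eq.X}
sb/2\leq X(T)\leq q^2sb/2 .
\end{equation}

{\em Three hubs.} A given triple of hubs contributes $bL$ minus the number of
followers that are paired with the hub of their own color. All followers in
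the largest block are paired with the same hub. So that number differs from
$b/q$ by at most $s$.

In all three cases the contribution is the same for all closed trees, and
altogether
\begin{equation}\label{eq.phi}
\eta n^2\phi(T)=2LX(T)-G(T)+O(sn).
\end{equation}

(i) It remains to consider trees with the same core. By the above, the
quartets with two or more members in the largest block cost 0, or have one
hub and cost $qL-1$ in total for each triple $Y$. The core determines the
topologies of all other quartets.

(ii) By \eqref{eq.G} and \eqref{eq.X}, the right-hand side of \eqref{eq.phi}
is at most $(1/q+1+o(1))n^2s\leq2n^2s$. This is the upper bound. Suppose $T$
is not aligned. Then $G(T)\leq\eta n^2s$: by \eqref{eq.G} if $s\leq\eta n$,
and by definition otherwise. Also
$2LX(T)\geq\lambda nbs=(4-o(1))\eta n^2s$. This gives the lower bound.

(iii) Only quartets that contain the removed follower $x$ change. At least
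$b-s$ of them count in $X$ before the removal, and at most $q^2s$ after it.
Since $s=o(n)$, the term $2LX$ falls by at least $(2-o(1))\lambda n^2$. Both
before and after the removal, at most $sb$ triples contain $x$ and meet three
blocks. So the other terms of \eqref{eq.phi} change by $O(sn)=o(n^2)$.
\end{IEEEproof}

\subsection{Scores}

\begin{lemma}\label{lem.score}
For every coloring, every closed tree has score at most
$\frac13+\frac4{3(q-1)}+o(1)$, and some tree has score at least
$1-\frac2{q-1}-o(1)$.
\end{lemma}
\begin{IEEEproof}
We first compute with $g$ in place of $d$. The three costs of $Y\cup\{z_i\}$
range over an interval of length 1 if color $i$ occurs once or twice in $Y$,
and are equal otherwise. Hence
\[
M-m\geq(1-o(1))\,q\cdot\frac{n^3}6\cdot\frac3q\Bigl(1-\frac1q\Bigr)
=(1-o(1))\Bigl(1-\frac1q\Bigr)\frac{n^3}2 .
\]
The remaining quartets contribute at most
$2L\binom q2\binom b2+O(n)\leq(1+o(1))n^3/(2q)$ to $M-m$, and therefore at
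most as much to $M-C_T$ and to $C_T-m$, for any $T$.

If $T$ is closed, the quartets with one hub contribute at most
$\sum_Ya_T(Y)=\binom b3$ to $M-C_T$. So
$S(T)\leq(1/3+1/q)/(1-1/q)+o(1)$, which is the first bound.

Now take a tree $T$ in which, for each $i$, the hub $z_i$ and the followers
of color $i$ form a branch. Then $Y\cup\{z_i\}$ has its least cost unless
color $i$ occurs exactly twice in $Y$. There are at most $n^3/(2q)$ such
quartets. So $C_T-m\leq(1+o(1))n^3/q$, which gives the second bound.

Scores are unchanged by a positive affine transformation of the distances, so
$d$ gives the same scores as $g+n^{-5}\rho$. The second term changes $M$,
$m$, and $C_T$ by at most 1, and hence the scores by $o(1)$.
\end{IEEEproof}

\section{Performance on the Example}\label{sect.perf}

We show that a run gathers the hubs before it has learned the coloring, and
that afterwards it learns very little. The lemmas of this section hold both
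for the hill-climbing version with a fat-tailed $p$ and for the free version.

\subsection{Gathering the Hubs}

Put $t_1=\lceil n^{3/4}\rceil$.

\begin{lemma}\label{lem.gather}
For every coloring, $\phi(T_{t_1})\leq H$ with probability
$1-\exp(-\Omega(n^{1/8}))$.
\end{lemma}
\begin{IEEEproof}
Consider a walk of $k$ steps from any tree, where $n\leq k\leq2n$. Regard the
leaves as slots that carry the objects. A leaf interchange exchanges the
contents of two slots. The other mutations rearrange the tree of slots,
without regard to the contents. Condition on the types of the steps and on
the whole sequence of slot trees. The leaf interchanges are then independent,
and each is uniform over the pairs of slots that are not siblings at that
time. With probability $1-o(1)$ there are at least $n/4$ of them; assume so.

By descending repeatedly into the larger child we find, in the last slot
tree, a branch $A$ with between $n^{1-\gamma}/2$ and $n^{1-\gamma}$ slots.
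Let $u_i$ be the initial slot of $z_i$. Choose distinct leaf interchanges
$j_1,\ldots,j_q$. Then choose distinct slots $v_1,\ldots,v_q$ in
$A\setminus\{u_1,\ldots,u_q\}$ such that $v_i$ is not the sibling of $u_i$ at
the time of $j_i$. There are $\Omega(n^qn^{(1-\gamma)q})$ choices.

For each choice, consider the event that $j_i$ exchanges $u_i$ and $v_i$ for
every $i$, and that all other leaf interchanges avoid these $2q$ slots. It
has probability at least $n^{-2q}(1-O(1/n))^{2n}=\Omega(n^{-2q})$. The events
are disjoint. In each of them all hubs end in $A$, so the last tree has
$s\leq n^{1-\gamma}$, and $\phi\leq H$ by Lemma~\ref{lem.cost}(ii). Their
total probability is $\Omega(n^{-\gamma q})=\Omega(n^{-1/8})$.

A fat-tailed $p$ gives $n\leq k\leq2n$ with probability $\Omega(n^{-1/2})$.
So in either version each generation has a candidate with $\phi\leq H$ with
probability $\Omega(n^{-5/8})$, whatever happened before. The lemma follows.
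\end{IEEEproof}

\subsection{Changes of the Core}

Call generation $t$ {\em special} if $T_t$ is not equivalent to $T_{t-1}$,
and a {\em drop} if $\phi(T_t)\leq\phi(T_{t-1})-1$. There can be only few
drops before an aligned tree is reached. The difficulty is that long walks
may alter the core for a minute gain, or for none. The next lemma shows that
this is not much more frequent than a drop.

\begin{lemma}\label{lem.ratio}
Fix a coloring and a current tree $T$ that is not aligned and has
$\phi(T)\leq H$. Let $\pi_1$ be the probability that the next generation is
special and ends in a tree that is not aligned. Let $\pi_2$ be the
probability that it is a drop. Then $\pi_1\leq\Lambda\pi_2$, where
$1\leq\Lambda=O(\log n)$ does not depend on $T$ or on the coloring.
\end{lemma}
\begin{IEEEproof}
If $T$ is closed, then $\pi_1=0$ by Lemma~\ref{lem.cost}(i),(ii). Otherwise
$f=\phi(T)\geq2$. Let $\cal D$ be the set of trees of potential at most
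$f-1$. Let $\cal A$ be the set of trees that are not aligned, are not
equivalent to $T$, and have potential in $(f-1,f]$. By
Lemma~\ref{lem.cost}(ii),
\[
f/(2K)\leq s(U)\leq f/2\qquad\mbox{for all }U\in{\cal A}\cup\{T\}.
\]

Call a step a {\em touch} if it uses an edge that is not inside the largest
block. Any other step keeps the core intact, and so produces an equivalent
tree. There are $2(q+s)-1$ edges not inside the largest block. By
Lemma~\ref{lem.step}(ii) there is a
\[
\tau=\Theta\bigl((f\log n)/n\bigr),\qquad 1/n\leq\tau=o(1),
\]
that bounds the probability of a touch in every tree with $s\leq f/2$. Let
$U\in{\cal A}\cup\{T\}$. A tree equivalent to $U$ allows at least $s(U)\,n$
removals. By Lemma~\ref{lem.step}(i), a step from it is a removal with
probability at least $s(U)/(25n)=\Omega(\tau/\log n)$.

Put $J=\lfloor1/\tau\rfloor\leq n$, and consider a walk of $j\leq J$ steps
from $U$. If it has exactly one touch, and that touch is a removal, then it
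ends in $\cal D$ by Lemma~\ref{lem.cost}(i),(iii). There are $j$ possible
times for the removal, and $(1-\tau)^J\geq1/4$. Therefore
\begin{equation}\label{eq.walk}
\Pr[\mbox{a walk of $j$ steps from $U$ ends in }{\cal D}]
=\Omega(j\tau/\log n).
\end{equation}
For the free version, take $U=T$ and $j=J$. This gives
$\pi_2=\Omega(1/\log n)$, which suffices.

For the hill-climbing version, let $x_k$ and $y_k$ be the probabilities that
a walk of $k$ steps from $T$ ends in $\cal A$ and in $\cal D$, respectively.
Then
\[
\pi_2=\sum_kp(k)y_k,\qquad \pi_1\leq\pi_2+\sum_kp(k)x_k .
\]
Let $k\leq J$. Reaching $\cal A$ takes a touch, so $x_k\leq k\tau$, and
$x_k=O(\log n)\,y_k$ by \eqref{eq.walk}. Let $k>J$. Extend a walk that has
reached $\cal A$ by $J$ more steps. By \eqref{eq.walk},
$x_k=O(\log n)\,y_{k+J}$. Moreover $p(k)\leq p(k+J)/c_0$. Summing over $k$
proves the lemma.
\end{IEEEproof}

Let $\theta$ be the first $t\geq0$ for which $T_t$ is aligned, with
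$\theta=\infty$ if there is none. Put $h=\lceil n^{1-\gamma/2}\rceil$.

\begin{lemma}\label{lem.special}
For every coloring, with probability $1-\exp(-\Omega(n^{1/8}))$ there are at
most $h$ special generations $t<\theta$.
\end{lemma}
\begin{IEEEproof}
Since $t_1\leq h/2$, we may assume $\theta>t_1$. By Lemma~\ref{lem.gather} we
may also assume $\phi(T_{t_1})\leq H$. For $t_1<t\leq\theta$, let $I_t$ and
$I'_t$ be the indicators of the first and of the second event in
Lemma~\ref{lem.ratio}. For $t>\theta$ let both be 0. The potential is
nonnegative before time $\theta$, so $\sum_tI'_t\leq H+1$.

Put $\alpha=1/(4\Lambda)$. Then
$\exp(\alpha I_t-I'_t)\leq1+2\alpha I_t-I'_t/2$. By Lemma~\ref{lem.ratio},
the right-hand side has expectation at most 1 given the past. Hence
$\exp(\sum_t(\alpha I_t-I'_t))$ has expectation at most 1, and
\[
\Pr\Bigl[\sum_tI_t\geq h/2\Bigr]\leq\exp(H+1-\alpha h/2)
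=\exp(-\Omega(h/\log n)),
\]
because $H\log n=o(h)$.
\end{IEEEproof}

\subsection{Convergence}

\begin{lemma}\label{lem.hidden}
With probability $1-\exp(-\Omega(n^{1/8}))$ over the coloring and the run,
$\theta>n^8$.
\end{lemma}
\begin{IEEEproof}
In both versions the candidates of generation $t$ are a function of $T_{t-1}$
and of a random seed that is independent of $\sigma$. Fix $T_0$ and all
seeds. A {\em record} is a set of at most $h$ generations among the first
$n^8$, with the index of one candidate for each of them. A record defines a
sequence of trees, starting at $T_0$, as follows. In a recorded generation,
move to the indicated candidate. In any other generation, move to the tree of
least $\rho$-cost among the current tree and the candidates equivalent to it,
breaking ties as the heuristic does. This definition makes no use of
$\sigma$.

Let $\cal F$ consist of $T_0$ and all candidates of the first $n^8$
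generations of all these sequences. Then
\[
|{\cal F}|\leq1+n^9(n^9+1)^h=e^{o(n)} .
\]
By Lemma~\ref{lem.aligned}, the probability over $\sigma$ that $\cal F$
contains an aligned tree is at most $e^{-\beta n+o(n)}$.

Suppose that $\theta\leq n^8$ and that the actual run has at most $h$ special
generations $t<\theta$. Record them. In each other generation $t<\theta$, the
tree chosen by the heuristic is equivalent to the current one. Equivalent
trees have equal $g$-cost, so it is the tree chosen by the rule above. Thus
the record reproduces $T_0,\ldots,T_{\theta-1}$, and the aligned tree
$T_\theta$ belongs to $\cal F$. Together with Lemma~\ref{lem.special} this
proves the claim.
\end{IEEEproof}

\begin{lemma}\label{lem.reach}
For every coloring, every tree cheaper than $\Td$ is aligned. With
probability $1-\exp(-\Omega(n^{1/8}))$ over the coloring and the run,
$T_{n^8}=\Td$.
\end{lemma}
\begin{IEEEproof}
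A tree that is neither aligned nor closed has positive potential. Closed
trees have potential 0, and $\Td$ gives every quartet its least $\rho$-cost.
This proves the first claim.

Assume $\phi(T_{t_1})\leq H$, and consider a time $t$ with
$t_1\leq t<\theta$ and $T_t\neq\Td$.

{\em Case 1:} $T_t$ is not closed. Then $1\leq s(T_t)\leq H$, and a removal
lowers the potential by at least 1.

{\em Case 2:} $T_t$ is closed. Lengthen by $n^5$ the edge of $\Td$ that
separates $Z$ from $B$. For the resulting tree metric, the cost of a tree $T$
is a constant plus $2n^5X(T)$ plus its $\rho$-cost. By
Lemma~\ref{lem.treemetric} in the Appendix, some transfer applied to $T_t$
lowers this cost. It must keep $X=0$. So it gives a closed tree of smaller
$\rho$-cost.

In either case, by Lemma~\ref{lem.step}(i) and $p(1)\geq c_0$, the improved
tree is a candidate of the next generation with probability
$\Omega(n^{-2})$. Call this a success. Before time $\theta$ the potential is
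nonnegative, and a closed current tree is followed only by closed trees of no
greater $\rho$-cost. So there can be at most $H+n^5/12+2<n^5$ successes. By
the Chernoff bound, with probability $1-\exp(-\Omega(n^6))$ the run reaches
$\Td$ or an aligned tree by generation $n^8$. By the first claim it can leave
$\Td$ only for an aligned tree. Now apply Lemmas~\ref{lem.gather} and
\ref{lem.hidden}.
\end{IEEEproof}

\begin{theorem}\label{theo.main}
Let $\delta>0$ and let $p$ be fat-tailed. There are an integer $q$ and a
constant $c>0$ such that, for every sufficiently large multiple $n$ of $q$,
there are a metric on $n$ objects with distances in $[1,1+n^{-14}]$ and a
tree $\Td$ with the following properties.

(i) $S(\Td)\leq1/3+\delta$, while $\max_TS(T)\geq1-\delta$.

(ii) A run of the hill-climbing version, and likewise a run of the Metropolis
version, satisfies
\[
T_t=\Td\qquad\mbox{for all } n^8\leq t\leq e^{cn}
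\]
with probability at least $1-\exp(-n^{1/9})$. In that event
$S(T_t)\leq1/3+\delta$ for all $t\leq e^{cn}$.
\end{theorem}
\begin{IEEEproof}
Choose $q\geq4$ with $2/(q-1)<\delta$, put $c=\beta/2$, and use the metric
\eqref{eq.d}. Item (i) holds for every coloring by Lemma~\ref{lem.score}.

For (ii), first let $\sigma$ be random and consider the hill-climbing and
free versions. By Lemma~\ref{lem.reach}, the event $T_{n^8}\neq\Td$ has
probability $\exp(-\Omega(n^{1/8}))$. Let $\xi(\sigma)$ be the probability
that a generation started at $\Td$ has an aligned candidate. The candidates
of such a generation do not depend on $\sigma$, so
$\mathbb{E}\,\xi(\sigma)\leq ne^{-\beta n}$ by Lemma~\ref{lem.aligned}. Given
$\sigma$, a run that is at $\Td$ leaves it by generation $e^{cn}$ with
probability at most $e^{cn}\xi(\sigma)$. The expectation of this bound is
$e^{-\Omega(n)}$.

Next consider the Metropolis version, for a fixed coloring. The costs of any
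two trees differ by at most $2n^{-14}\binom n4\leq n^{-10}$. So a mutation is
undone with probability at most $n^{-9}$. Identify an undone mutation with a
step that does nothing. Then each outcome of a step is at most
$(1-n^{-9})^{-1}$ times as likely as in the free version, and in both
versions the trees are the same function of the outcomes. Hence an event
determined by at most $n^9$ steps is at most $(1-n^{-9})^{-n^9}\leq3$ times
as likely as in the free version. This applies to the event
$T_{n^8}\neq\Td$ and to the event that defines $\xi(\sigma)$.

So the failure probabilities of the hill-climbing and Metropolis versions have
a sum whose average over $\sigma$ is $\exp(-\Omega(n^{1/8}))$. Fix a coloring
for which the sum is at most its average. The last statement of (ii) holds
because the score never decreases.
\end{IEEEproof}

\begin{remark}
The hill-climbing version is unaffected by positive affine transformations of
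the distances. For that version one may stretch the distances to fill the
interval $[1,2]$. For the Metropolis version our proof needs the narrow
interval, and we claim nothing about other scales.
\end{remark}

\subsection{Termination Condition}

\begin{corollary}\label{cor.agree}
On the metrics of Theorem~\ref{theo.main}, make $r$ independent runs of
either version, where $2\leq r\leq\exp(n^{1/10})$, and stop when they all
hold the same tree. With probability $1-o(1)$ this happens within $n^8$
generations, and the tree returned has score at most $1/3+\delta$.
\end{corollary}
\begin{IEEEproof}
With probability at least $1-r\exp(-n^{1/9})$ all runs hold $\Td$ at
generation $n^8$. If they agree earlier, then they agree on a tree whose
score is no higher.
\end{IEEEproof}

The other termination condition of \cite{CV} stops a run after a prescribed
number of generations without improvement. By Theorem~\ref{theo.main} it does
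no better, as long as that number is at most $e^{cn}/2$.

\subsection{Other Tails}

The fat tail was used to lead almost all runs into the trap. For a bound on
the expected time it is not needed.

\begin{theorem}
Let $\delta$, $q$, and $c$ be as in Theorem~\ref{theo.main}. Let $p$ be an
arbitrary distribution and let $T_0$ be uniformly distributed. For every
sufficiently large multiple $n$ of $q$ there is a metric on $n$ objects, of
optimal score at least $1-\delta$, on which the hill-climbing version needs
at least $\frac12(2n)^{-q}e^{cn}$ expected generations to exceed the score
$1/3+\delta$.
\end{theorem}
\begin{IEEEproof}
We use \eqref{eq.d} again. The tree $T_0$ is closed with probability
$(2q-3)!!\,(2b-3)!!/(2n-5)!!\geq(2n)^{-q}$. Condition on this. By
Lemma~\ref{lem.cost}, until an aligned candidate appears, the run coincides
with the run that accepts exactly the closed candidates of smaller
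$\rho$-cost. The latter run does not depend on $\sigma$. By
Lemma~\ref{lem.aligned}, it has an aligned candidate within $e^{cn}$
generations with probability at most $e^{-cn}\leq1/2$, on average over
$\sigma$. Fix a coloring that is no worse than the average, and apply
Lemma~\ref{lem.score}.
\end{IEEEproof}

\section{A Matching Upper Bound}\label{sect.upper}

The constant $1/3$ in Theorem~\ref{theo.main} cannot be lowered. Indeed,
$T_0$ gives each quartet each of its three topologies with probability $1/3$.
So $\mathbb{E}\,S(T_0)\geq1/3$ on every input, and the score never decreases.
We now show that, for the hill-climbing version, the exponent cannot grow
faster than $n$.

\begin{definition}\rm
A {\em template} is a partition of $N$ into nonempty {\em bags}, together
with a tree $F$ whose leaves are the bags. A tree {\em fits} the template if
every bag is the leaf set of a branch, and contracting these branches gives
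$F$.
\end{definition}

In this section $\ell\geq3$ is an integer, $n$ is sufficiently large in terms
of $\ell$ and $c_0$, and the constants in asymptotic notation are absolute.

\begin{lemma}\label{lem.template}
For every distance matrix with $M>m$ and every tree $T^*$, there is a
template with at most $2\ell^2$ bags such that every tree $T$ that fits it
has $S(T)\geq S(T^*)-O(1/\ell)$.
\end{lemma}
\begin{IEEEproof}
Adding a term $a(u)+a(v)$ to every $d(u,v)$ adds the same amount to the three
costs of a quartet. So we may assume that $\sum_{v\neq u}d(u,v)=0$ for every
$u$. Fix $u\neq v$, and sum over the ordered pairs $(w,x)$ of two other
distinct objects. Then $\sum d(w,x)=2d(u,v)$ and
$\sum d(u,w)=\sum d(v,x)=-(n-3)d(u,v)$. Hence
\[
\sum_{(w,x)}\bigl(C(uv|wx)-C(uw|vx)\bigr)=(n-1)(n-2)\,d(u,v).
\]
Take absolute values and sum over the unordered pairs $\{u,v\}$. Every
quartet occurs 12 times, so
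\begin{equation}\label{eq.norm}
(n-1)(n-2)\sum_{\{u,v\}}|d(u,v)|\leq12(M-m).
\end{equation}
Let $W_T(u,v)$ be the number of pairs $\{w,x\}$ for which $T$ embeds $uv|wx$.
Then $C_T=\sum_{\{u,v\}}W_T(u,v)\,d(u,v)$.

Draw $T^*$ in the plane, and call every $\lceil n/\ell\rceil$th leaf in the
cyclic order, starting with the first, an {\em anchor}. The subtree spanned
by the anchors consists of fewer than $2\ell$ paths between its nodes of
degree 1 or 3, which we call {\em segments}. Every other leaf lies in a
branch that hangs from a segment. Regard an anchor as a branch that hangs
from the end of its own segment. The leaves that hang to one side of a
segment in the drawing lie between two consecutive anchors. So a segment
carries $O(n/\ell)$ leaves.

Give every hanging branch an independent uniform index in
$\{1,\ldots,\ell\}$. A bag consists of the leaves with a given segment and a
given index. To form $F$, take the subtree spanned by the anchors and attach
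the bags of each segment to distinct interior points of that segment. Then
delete the old anchor leaves and suppress the nodes of degree 2.

Let $T$ fit this template, and fix $u,v$. For all but $O(n^2/\ell)$ pairs
$\{w,x\}$, each of $w$ and $x$ belongs to a segment that carries none of the
other three objects. Consider such a pair. If $u$ and $v$ belong to different
segments, then the four segments determine the topology, which is therefore
the same in $T$ and $T^*$. Suppose that $u$ and $v$ belong to one segment. If
$w$ and $x$ lie beyond the same end of it, both trees embed $uv|wx$. If they
lie beyond opposite ends, then $T^*$ embeds $uv|wx$ exactly when $u,v$ are in
one hanging branch, and $T$ does exactly when they are in one bag. Thus
\[
|W_T(u,v)-W_{T^*}(u,v)|\leq O(n^2/\ell)+n^2E(u,v),
\]
where $E(u,v)$ indicates that $u$ and $v$ lie in different hanging branches
with equal indices. The right-hand side does not depend on $T$, and has
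expectation $O(n^2/\ell)$. So for some choice of the indices every fitting
tree has
\[
|C_T-C_{T^*}|=O(n^2/\ell)\sum_{\{u,v\}}|d(u,v)| ,
\]
which is $O((M-m)/\ell)$ by \eqref{eq.norm}.
\end{IEEEproof}

\begin{theorem}\label{theo.upper}
Let $p$ be fat-tailed, let $0<\epsilon\leq1/2$, and let $n$ be sufficiently
large. On every distance matrix with $M>m$, and from every initial tree, the
hill-climbing version reaches a score of at least $\max_TS(T)-\epsilon$ in
$(1/\epsilon)^{O(n)}$ expected generations.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem.template} to an optimal tree, with
$\ell=O(1/\epsilon)$ so large that the loss is at most $\epsilon$. Let the
template have $\nu\leq2\ell^2$ bags. It suffices to show that, from any
current tree, the candidate fits the template with probability
$\ell^{-O(n)}$.

Mark two leaves in each bag, or one if the bag is a singleton. Transfer the
marked leaves one at a time, where necessary, so that the tree restricted to
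them agrees with some fitting tree. This is a fixed sequence of at most one
transfer per marked leaf. By Lemma~\ref{lem.step}(i) it has probability at
least $(25n^2)^{-2\nu}$.

Let bag $j$ have $n_j$ unmarked leaves, and let $n'=\sum_jn_j\geq n-2\nu$.
Take the unmarked leaves in any order. Transfer each to the pendant edge of a
marked leaf of its own bag that is not its present sibling, and then mark it.
The restriction to the marked leaves keeps the form prescribed by the
template, so the final tree fits. The $i$th leaf of a bag to be treated in
this way has at least $i$ possible targets. The number of these sequences is
therefore at least
\[
n'!\prod_jn_j!\geq(n'!)^2\nu^{-n'} ,
\]
and each has probability at least $(25n^2)^{-n'}$. With the initial part
included, they all have the same length $k\leq n$, and
$p(k)\geq c_0n^{-3/2}$. Since $n'!\geq(n'/e)^{n'}$, the total probability is
$\ell^{-O(n)}$.
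\end{IEEEproof}

\section{Conclusion}

We have determined the worst case of fat-tailed hill climbing for the MQTC
problem on distance matrices. For a fixed small $\epsilon$, the expected
number of generations needed to come within $\epsilon$ of the optimal score
is $e^{\Theta(n)}$. Until then the score can stay arbitrarily close to $1/3$
while the optimum is arbitrarily close to 1. On our metrics this happens in
almost every run, and almost every run finds the same tree. Consequently,
neither a faster evaluation of the cost nor a polynomial number of agreeing
runs yields a worst-case guarantee in polynomial time beyond that of a random
tree, and no other distribution of mutation lengths makes the expected time
polynomial.

The example is artificial, and it does not contradict the experience with
natural data reported in \cite{CV}. It shows that an explanation of that
experience must use properties of the data. We leave open whether false
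agreement also occurs with probability tending to 1 for light-tailed mutation
lengths, or for the Metropolis version at scales where most uphill steps are
undone.

\appendix
\subsection{Subtree Transfers on Tree Metrics}

\begin{lemma}\label{lem.treemetric}
Let the distances be the path lengths in a tree $\Td$ with positive edge
lengths. Then every tree $T\neq\Td$ admits a subtree transfer that strictly
lowers its cost.
\end{lemma}
\begin{IEEEproof}
For each quartet, the topology embedded in $\Td$ is the cheapest. The other
two exceed its cost by twice the length of the path that joins its two pairs
in $\Td$. Call the amount by which a topology exceeds the cheapest one its
{\em excess}.

Start with the partition of $N$ into singletons. As long as there are at
least four parts, and two of them are siblings in both trees when the parts
are contracted, merge those two. Every part is then a branch of both trees,
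with the same rooted shape. Since $T\neq\Td$, the process stops with at least
four parts. Choose parts $A,A'$ that are siblings in the contracted $\Td$.
They are not siblings in the contracted $T$. Let $U$ result from $T$ by
transferring $A$ to the edge that cuts off $A'$. Let $U'$ result by
transferring $A'$ to the edge that cuts off $A$.

A quartet with at least two members in $A$, or at least two in $A'$, has
excess 0 in each of $T,U,U'$. A quartet disjoint from $A\cup A'$ has the same
topology in all three. The quartets with exactly one member in $A$ and one in
$A'$ have excess 0 in $U$ and $U'$. In $T$ they have a total excess $y>0$,
because $A$ and $A'$ are not siblings.

There remain the quartets with exactly one member in $A\cup A'$. Let $x$ be
the total excess in $T$ of those that contain a given $a\in A$. It does not
depend on $a$. Define $x'$ in the same way for $a'\in A'$. In $U$, the object
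$a$ has the same topology with three outside objects as $a'$ has in $T$.
Since $A\cup A'$ is a branch of $\Td$, the excesses are the same as well.
Therefore
\[
C_U-C_T=|A|(x'-x)-y,\qquad C_{U'}-C_T=|A'|(x-x')-y .
\]
At least one of these is negative.
\end{IEEEproof}

\begin{remark}
If all edges have length 1, the costs are integers below $n^5$. By
Lemmas~\ref{lem.treemetric} and \ref{lem.step}(i), the hill-climbing version
with $p(1)>0$ then finds $\Td$ in $O(n^7)$ expected generations. Up to an
affine transformation these are the artificial data of
\cite[Section VII-A]{CV}, so tests on such data cannot exhibit a local
optimum other than the true tree.
\end{remark}

\end{document}
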